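\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Large Openings in the Optimal Design of Fractured Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relaxed interfacial energy density in the optimal design problem of Matias, Morandotti, and Zappale for two-component fractured media, when the opening $t$ of a crack is large. The leading term is linear in $t$. The remainder is the price of arranging the two components around the crack, and we show that it is always $O(t^{1/2})$. In the plane it is bounded, because a quasi-periodic network of microcracks of finite length attains the leading term exactly. In dimension three and higher this fails: for every $\theta\in(0,1/2]$ there is a bicrystal for which both the remainder and the perimeter of almost optimal designs grow like $t^\theta$. The lower bound follows from a rigidity estimate for the slip systems of rock salt, which makes no assumption on the geometry of the microstructure.
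\end{abstract}

\maketitle

\section{Introduction}

It has been known since the work of Kohn and Strang \cite{KS} that optimal design problems tend to favour ever finer mixtures of the available materials. A standard remedy, analysed by Ambrosio and Buttazzo \cite{AB}, is to charge for the area of the interface between them. Matias, Morandotti, and Zappale \cite{MMZ} applied it to a body whose two components can crack and slip, in the framework of the structured deformations of Del Piero and Owen \cite{DO} and of their energetics, due to Choksi and Fonseca \cite{CF}.

In their model a design is a function $\chi\in BV(\Omega;\{0,1\})$, with $\Omega\subset\R^N$, and a deformation is a map $u\in SBV(\Omega;\R^d)$. The surface part of the energy is
\begin{equation}\label{energy}
\begin{split}
E(\chi,u):={}&\sum_{i=0}^1\int_{\{\chi=i\}\cap S(u)}g_1^i([u],\nu(u))\de\cH^{N-1}\\
&+\int_{S(\chi)\cap S(u)}g_2(\chi^+,\chi^-,[u],\nu(u))\de\cH^{N-1}+|D\chi|(\Omega).
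\end{split}
\end{equation}
After relaxation, a jump $\lambda$ across a surface with normal $\nu$, with components $a$ and $b$ on its two sides, is assigned an energy $\gamma(a,b,\lambda,\nu)$ per unit area. This density is given in \cite[Theorem 3.3]{MMZ} by a cell formula, in which one optimizes both the microcracks and the design around them.

The densities $g_1^i$ are one-homogeneous in the jump, whereas the perimeter does not depend on it. The wider a crack opens, therefore, the more it pays to split it into microcracks and to surround each of them with the component in which it is cheapest. We ask whether this process saturates. \emph{Does a bounded amount of interface suffice for arbitrarily large openings?} In terms of the energy, is the effective cohesive law asymptotically the sum of a plastic term, linear in the opening, and a finite Griffith constant?

We assume that $g_2$ also has linear growth (see Section \ref{sec:statement}), and we let $\Phi$ be the convex envelope of the cheapest way of cracking, defined in \eqref{Phi}. The question then concerns the excess
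\[
\Gamma(a,b,\lambda,\nu):=\gamma(a,b,\lambda,\nu)-\Phi(\lambda\otimes\nu).
\]
Our main results (Theorems \ref{thm:general}, \ref{thm:plane}, and \ref{thm:space}) show that the answer depends on the dimension.
\begin{itemize}
\item[(i)] One always has $0\le\Gamma\le C(1+|\lambda|^{1/2})$. If the densities are of class $C^{1,\alpha}$ in the jump, the exponent along each ray improves to $1/(2+\alpha)$.
\item[(ii)] If $d=N=2$, then $\Gamma(a,b,t\lambda,\nu)$ is bounded as $t\to\infty$, whatever the anisotropy.
\item[(iii)] If $d,N\ge3$, then for every $\theta\in(0,1/2]$ there are two orientations of a single crystal for which $\Gamma$, and the perimeter of all almost optimal designs, are of order $t^\theta$ along a ray. The exponents in (i) are sharp.
\end{itemize}
For $d=N$ this determines all the possible growth exponents.

\smallskip
The closest earlier results concern a single material with a one-homogeneous surface density. Following the explicit formulas of Owen and Paroni \cite{OP} and of Barroso, Matias, Morandotti, and Owen \cite{BMMO}, \v{S}ilhav\'y \cite{S} proved that the relaxed interfacial density is the restriction of a convex envelope to rank-one matrices. Engl, Kreisbeck, and Morandotti \cite{EKM} deduced that, for such densities, $BV$-ellipticity is equivalent to the biconvexity of Ambrosio and Braides \cite{ABr}. In that setting new surface is free and there is no excess. Our leading term $\Phi$ is the envelope of these papers; what we determine is how much surface is needed to approach it. Other interfacial densities described by cell formulas are found in \cite{CZ}, for optimal design with linear growth, and in \cite{DF}, for structured deformations with cohesive energies. We are not aware of an estimate for $\gamma$ at large openings beyond the linear bound of \cite[Remark 3.4]{MMZ}.

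Matching a construction with an ansatz-free lower bound is the method of Kohn and M\"uller \cite{KM}. It was applied to compliance minimization with a perimeter penalty by Kohn and Wirth \cite{KW}. Power laws in the opening were obtained by Fokoua, Conti, and Ortiz \cite{FCO} from a different mechanism, the competition between sublinear bulk growth and strain gradients. The distinction between realizing a family of facets exactly and only approximately also appears in the work of Burago and Ivanov \cite{BI} on surfaces of higher codimension.

The difficulty particular to our problem is that the cell formula has no length scale. The layer of microcracks can be arbitrarily thin and can contain any number of nested scales. For the lower bound we compare the level surfaces of two components of $u$. A small perimeter forces gaps to open between them, and a stopping-time argument shows that the slip geometry does not allow such gaps. For (ii) we place the microcracks on the edges of a lattice inside a strip, with openings given by B-splines. These networks are quasi-periodic, and in general no periodic one has the same jumps (Remark \ref{rem:dehn}).

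\smallskip
The paper is organized as follows. Section \ref{sec:prelim} collects notation and standard tools. Section \ref{sec:statement} contains the hypotheses and the three theorems. In Section \ref{sec:aux} we reduce upper bounds to the construction of crack networks and prove the geometric lemma behind the lower bound. The theorems are proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $N\ge2$ and $d\ge1$. Moreover:
\begin{itemize}
\item[-] $\cS^{N-1}$ is the unit sphere, and $Q_\nu$ is an open unit cube centred at the origin with two faces orthogonal to $\nu\in\cS^{N-1}$;
\item[-] $u_{\lambda,\nu}$ and $\chi_{a,b,\nu}$ equal $\lambda$ and $a$ on $\{x\cdot\nu>0\}$, and equal $0$ and $b$ elsewhere;
\item[-] $K_r(y):=y+(-r,r)^n$ for $y\in\R^n$, and $|\cdot|_\infty$ is the maximum norm;
\item[-] $|Z|$ is the Lebesgue measure of a set $Z$, and $\langle f\rangle_K$ is the mean of $f$ over $K$;
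\item[-] $M:M'$ is the Euclidean scalar product of two matrices, and $s_+:=\max\{s,0\}$;
\item[-] $c$ and $C$ are positive constants whose values may vary.
\end{itemize}

\subsection{Covering arguments}
By Vitali's lemma, every family of cubes $K_r(y)$ with bounded radii contains a countable disjoint subfamily whose fivefold enlargements cover the union of the family. For a finite positive measure $\mu$ on $\R^n$, the maximal inequality reads
\begin{equation}\label{maximal}
\big|\{y:\mu(K_r(y))>\Lambda|K_r(y)|\text{ for some }r>0\}\big|\le C_n\,\mu(\R^n)/\Lambda .
\end{equation}
For a measurable set $W\subset K_R(0)$, Besicovitch's theorem gives
\begin{equation}\label{density}
\big|\{y\in W:|W\cap K_r(y)|<|K_r(y)|/\Lambda\text{ for some }r\le4R\}\big|\le C_nR^n/\Lambda .
\end{equation}
Indeed, this set is covered by cubes of bounded overlap, contained in $K_{5R}(0)$, in which $W$ has density less than $1/\Lambda$.

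\subsection{$BV$ functions}\label{sec:BV}
We refer to \cite[Chapter 3]{AFP} for the following facts. The jump set of $u$ is $S(u)$, its normal is $\nu(u)$, and $[u]:=u^+-u^-$. If $\chi$ is a characteristic function of bounded variation, $\{\chi=i\}$ is the set where its approximate limit is $i$. Its traces $\chi^\pm$ exist $\cH^{N-1}$-a.e.\ on $S(u)$, and they coincide outside $S(\chi)$.

For $f\in BV(K)$, with $K=K_r(y)$ and $n\ge2$, the Sobolev--Poincar\'e inequality is
\begin{equation}\label{SP}
\big\langle|f-\langle f\rangle_K|^{n/(n-1)}\big\rangle_K^{(n-1)/n}\le C_n\,r\,|Df|(K)/|K|.
\end{equation}
If $\bar f$ is obtained by averaging $f$ over $K$ only in the variables with index in a set $I$, the one-dimensional Poincar\'e inequality gives
\begin{equation}\label{partialP}
\int_K|f-\bar f|\le2r\sum_{j\in I}|D_jf|(K).
\end{equation}

We also use slicing \cite[Section 3.11]{AFP}. The measure $D_\xi f$ and its total variation are obtained by integrating the corresponding measures for the restrictions of $f$ to the lines parallel to $\xi$. On almost every such line, the restriction jumps exactly at the points of $S(f)$, its one-sided limits there are the traces of $f$, and elsewhere it agrees with the approximate limit of $f$. Combined with the one-dimensional coarea formula, slicing gives
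\begin{equation}\label{coarea}
|D_\xi f|(\R^N)=\int_\R|D_\xi\one_{\{f>s\}}|(\R^N)\de s .
\end{equation}

\section{Statement of the problem and main results}\label{sec:statement}

Let $g_1^0$, $g_1^1$, and $g_2$ be Borel functions, with $g_2(i,j,\lambda,\nu)=g_2(j,i,-\lambda,-\nu)$. We assume that there are continuous functions $\psi_{ij}\colon\R^d\times\cS^{N-1}\to[0,\infty)$, for $i,j\in\{0,1\}$, such that
\begin{itemize}
\item[$(A_1)$] (growth) $c|\lambda|\le\psi_{ij}(\lambda,\nu)\le C|\lambda|$;
\item[$(A_2)$] (convexity) $\psi_{ij}(\cdot,\nu)$ is positively one-homogeneous and subadditive;
\item[$(A_3)$] (symmetry) $\psi_{ij}(\lambda,\nu)=\psi_{ji}(-\lambda,-\nu)$;
\item[$(A_4)$] $g_1^i=\psi_{ii}$, and $0\le g_2(i,j,\lambda,\nu)-\psi_{ij}(\lambda,\nu)\le C_*$ for $i\ne j$ and some $C_*\ge0$.
\end{itemize}
For $g_1^i$ these are the hypotheses of \cite{MMZ}, together with the symmetry needed for \eqref{energy} to be well defined. The requirement that $g_2$ stay within a bounded distance of a coercive, convex, homogeneous function is an additional one. It holds for the model density $g_2=1+|\lambda|$ of \cite{MMZ}.

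For $a,b\in\{0,1\}$, let $\cA(a,b,\lambda,\nu)$ be the class of pairs $(\chi,u)\in BV(Q_\nu;\{0,1\})\times SBV(Q_\nu;\R^d)$ with $\nabla u=0$ a.e.\ and with traces $\chi_{a,b,\nu}$ and $u_{\lambda,\nu}$ on $\partial Q_\nu$. Taking $\Omega=Q_\nu$ in \eqref{energy}, the density of \cite[formula (3.6)]{MMZ} is
\[
\gamma(a,b,\lambda,\nu):=\inf\{E(\chi,u):(\chi,u)\in\cA(a,b,\lambda,\nu)\}.
\]
This definition is all that we use from \cite{MMZ}. By $(A_4)$,
\begin{equation}\label{compare}
|D\chi|(Q_\nu)\le E(\chi,u)-\int_{S(u)}\psi_{\chi^+\chi^-}([u],\nu(u))\de\cH^{N-1}\le(1+C_*)|D\chi|(Q_\nu).
\end{equation}
For $M\in\R^{d\times N}$ we set
\begin{equation}\label{Phi}
\Phi(M):=\inf\Big\{\sum_{k=1}^m\min_{i,j}\psi_{ij}(\lambda_k,\nu_k):\ m\in\mathbb N,\ \sum_{k=1}^m\lambda_k\otimes\nu_k=M\Big\},
\end{equation}
and we recall that $\Gamma(a,b,\lambda,\nu)=\gamma(a,b,\lambda,\nu)-\Phi(\lambda\otimes\nu)$. In the three theorems below, $a,b\in\{0,1\}$ are arbitrary.

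\begin{theorem}\label{thm:general}
Assume $(A_1)$--$(A_4)$. There is $C>0$ such that
\[
0\le\Gamma(a,b,\lambda,\nu)\le C(1+|\lambda|^{1/2})\qquad\text{for all }\lambda\in\R^d,\ \nu\in\cS^{N-1}.
\]
If moreover all the functions $\psi_{ij}(\cdot,\nu')$ belong to $C^{1,\alpha}_{\rm loc}(\R^d\setminus\{0\})$ for some $\alpha\in(0,1]$, then $\Gamma(a,b,t\lambda,\nu)=O(t^{1/(2+\alpha)})$ as $t\to\infty$, for every $\lambda$ and $\nu$.
\end{theorem}

We say that unit vectors $\nu_1,\dots,\nu_m\in\R^2$ are \emph{commensurable} if some lattice of $\R^2$ contains, for each $k$, a nonzero vector orthogonal to $\nu_k$.

\begin{theorem}\label{thm:plane}
Assume $(A_1)$--$(A_4)$, let $N=2$, and fix $\lambda$ and $\nu$. Suppose that $d\le2$, or else that the infimum defining $\Phi(\lambda\otimes\nu)$ is attained with commensurable normals. Then
\[
\mathcal G:=\sup_{t>0}\Gamma(a,b,t\lambda,\nu)<\infty .
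\]
If in addition the differences $g_2-\psi_{ij}$ do not depend on the jump, then
\[
\gamma(a,b,t\lambda,\nu)=t\,\Phi(\lambda\otimes\nu)+\mathcal G+o(1)\qquad\text{as }t\to\infty .
\]
\end{theorem}

Now let $d,N\ge3$, and regard $\R^3$ as a subspace of both $\R^d$ and $\R^N$. Consider the vertices of a regular tetrahedron,
\[
\xi_1=(1,1,1),\quad\xi_2=(1,-1,-1),\quad\xi_3=(-1,1,-1),\quad\xi_4=(-1,-1,1),
\]
and the six matrices of unit norm
\[
S_{jk}=S_{kj}:=\tfrac18(\xi_j-\xi_k)\otimes(\xi_j\times\xi_k),\qquad j\ne k.
\]
These are the $\{110\}\langle1\bar10\rangle$ slip systems of rock salt. Put $\lambda_*:=(0,-1,-1)/\sqrt2$ and $\nu_*:=(0,1,-1)/\sqrt2$. Since $\sum_j\xi_j=0$, the six matrices add up to zero, so that
\begin{equation}\label{five}
\lambda_*\otimes\nu_*=-S_{12}=S_{13}+S_{14}+S_{23}+S_{24}+S_{34}.
\end{equation}
Two distinct systems have scalar product $-1/4$ if they share an index, and $0$ otherwise. Hence $\sigma_*:=S_{34}-5S_{12}$ satisfies
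\begin{equation}\label{sigma}
\sigma_*:S_{jk}=1\qquad\text{for each of the five systems on the right of \eqref{five}.}
\end{equation}
Let $\cC^0$ be the convex cone generated by $S_{13},S_{14},S_{34}$, and let $\cC^1$ be the one generated by $S_{23},S_{24},S_{34}$. For $\beta\ge1$ we define
\begin{equation}\label{example}
\Psi^i(M):=\big((\sigma_*:M)_+^\beta+\dist(M,\cC^i)^\beta\big)^{1/\beta},\qquad g_1^i(\lambda,\nu):=\Psi^i(\lambda\otimes\nu).
\end{equation}
The functions $\Psi^i$ are convex and positively one-homogeneous. By \eqref{sigma} we have $|M|\le\sigma_*:M$ on $\cC^i$, and therefore
\begin{equation}\label{coercive}
|M|\le\sigma_*:M+C\dist(M,\cC^i)\qquad\text{for all }M .
\end{equation}
Thus the $g_1^i$ satisfy $(A_1)$--$(A_3)$. The rotation by $\pi$ about the first axis of $\R^3$ exchanges $\xi_1$ with $\xi_2$ and $\xi_3$ with $\xi_4$. It therefore turns $g_1^0$ into $g_1^1$, and the two components are the same crystal in two orientations.

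\begin{theorem}\label{thm:space}
Let $d,N\ge3$ and $\theta\in(0,1/2]$. Define $g_1^0$ and $g_1^1$ by \eqref{example} with $\beta:=1/\theta-1$. Let $g_2$ be any density such that $(A_1)$--$(A_4)$ hold with $\psi_{01},\psi_{10}\ge\min\{g_1^0,g_1^1\}$. Then $\Phi(\lambda_*\otimes\nu_*)=5$, and there are $c,C>0$ such that, for all $t\ge1$,
\[
5t+c\,t^\theta\le\gamma(a,b,t\lambda_*,\nu_*)\le5t+C\,t^\theta .
\]
Moreover, every $(\chi,u)\in\cA(a,b,t\lambda_*,\nu_*)$ with $E(\chi,u)\le\gamma(a,b,t\lambda_*,\nu_*)+t^\theta$ satisfies
\[
c\,t^\theta\le1+|D\chi|(Q_{\nu_*})\le C\,t^\theta .
\]
\end{theorem}

\begin{remark}
We add some comments on these statements.
\begin{itemize}
\item For $\beta=1+\alpha\in(1,2]$ the functions $\Psi^i$ are locally $C^{1,\alpha}$ away from the origin, because the projection onto $\cC^i$ is Lipschitz. The choice $g_2=(g_1^0+g_1^1)/2$ then shows that no exponent in Theorem \ref{thm:general} can be lowered. For $C^{1,1}$ densities the optimal exponent is $1/3$.
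\item The leading term does not depend on $a$ and $b$, so both components matter even for a crack lying inside one of them. In particular, the identification of $\gamma(i,i,\cdot,\cdot)$ with the one-material density, stated in Remark 3.4 of the arXiv version of \cite{MMZ}, does not hold in general. For $g_1^0=2|\lambda|$ and $g_1^1=|\lambda|$, a thin film of component $1$ gives $\gamma(0,0,\lambda,\nu)\le2+|\lambda|$, whereas the one-material density is $2|\lambda|$.
\item We do not determine the optimal growth when $d\le2<N$, or when $N=2<d$ and the normals are not commensurable. We also do not claim that $t^{-\theta}\Gamma$ converges in Theorem \ref{thm:space}.
\end{itemize}
\end{remark}

\section{Auxiliary results}\label{sec:aux}

Parallel cracks of the four types can be stacked on top of each other. This leads to the density
\begin{equation}\label{psi}
\psi(\zeta,\nu'):=\min\Big\{\sum_{i,j}\psi_{ij}(\zeta_{ij},\nu'):\ \sum_{i,j}\zeta_{ij}=\zeta\Big\}.
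\end{equation}
It is positively one-homogeneous and subadditive in $\zeta$, it obeys the bounds in $(A_1)$, and $\psi(-\zeta,-\nu')=\psi(\zeta,\nu')$. Moreover $\Phi(\zeta\otimes\nu')\le\psi(\zeta,\nu')\le\min_{i,j}\psi_{ij}(\zeta,\nu')$. The next lemma is elementary convex analysis; compare \cite[Lemma 2.2]{EKM}.

\begin{lemma}\label{lem:decomp}
Let $\lambda\ne0$ and $\nu\in\cS^{N-1}$. There are $m\le dN+1$ nonzero vectors $\lambda_k$ and pairwise non-parallel unit vectors $\nu_k$ such that
\begin{equation}\label{decomp}
\lambda\otimes\nu=\sum_{k=1}^m\lambda_k\otimes\nu_k,\qquad\Phi(\lambda\otimes\nu)=\sum_{k=1}^m\psi(\lambda_k,\nu_k),\qquad\sum_{k=1}^m|\lambda_k|\le C|\lambda| .
\end{equation}
If $\sigma$ is a subgradient of $\Phi$ at $\lambda\otimes\nu$, then $\sigma:(\lambda\otimes\nu)=\Phi(\lambda\otimes\nu)$, and the \emph{defect}
\[
\Delta(\zeta,\nu'):=\psi(\zeta,\nu')-\sigma:(\zeta\otimes\nu')
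\]
satisfies
\begin{equation}\label{defect}
0\le\Delta(\zeta,\nu')\le C|\zeta|,\qquad\Delta(s\lambda_k+\zeta,\nu_k)\le C|\zeta|\quad\text{for all }s\ge0 .
\end{equation}
The constant $C$ does not depend on $\lambda$ and $\nu$.
\end{lemma}

\begin{proof}
The function $\Phi$ is the gauge of the convex hull of the compact set $\{\zeta\otimes\nu':\min_{i,j}\psi_{ij}(\zeta,\nu')\le1\}$, and this hull is a neighbourhood of the origin. By Carath\'eodory's theorem, the infimum in \eqref{Phi} is attained with at most $dN+1$ terms. In any minimizing decomposition we may merge the terms with parallel normals and discard those which vanish. Since $\psi$ is subadditive and lies between $\Phi$ and $\min_{i,j}\psi_{ij}$, the result satisfies the two identities in \eqref{decomp}. The inequality follows from $(A_1)$.

By homogeneity, $\sigma:M\le\Phi(M)$ for all $M$, with equality at $\lambda\otimes\nu$. This gives $|\sigma|\le C$ and the first part of \eqref{defect}. The nonnegative numbers $\Delta(\lambda_k,\nu_k)$ add up to zero, so they all vanish. The second part of \eqref{defect} then follows by subadditivity.
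\end{proof}

For $(\chi,u)\in\cA(a,b,\lambda,\nu)$, the Gauss--Green formula gives
\begin{equation}\label{GG}
\int_{S(u)}[u]\otimes\nu(u)\de\cH^{N-1}=Du(Q_\nu)=\lambda\otimes\nu .
\end{equation}
By \eqref{compare} and Jensen's inequality, it follows that
\begin{equation}\label{Jensen}
E(\chi,u)\ge\Phi(\lambda\otimes\nu)+|D\chi|(Q_\nu).
\end{equation}

\begin{definition}
A \emph{layer} for $(\lambda,\nu)$ is a bounded map $v\colon\R^N\to\R^d$ which is constant on each cell of a locally finite arrangement of hyperplanes, and which equals $u_{\lambda,\nu}$ outside a slab $\{|x\cdot\nu|\le H\}$. Its \emph{area} and its \emph{defect} are
\begin{align*}
\mathsf A(v)&:=\limsup_{T\to\infty}\,T^{1-N}\cH^{N-1}(S(v)\cap TQ_\nu),\\
\mathsf D(v)&:=\limsup_{T\to\infty}\,T^{1-N}\int_{S(v)\cap TQ_\nu}\Delta([v],\nu(v))\de\cH^{N-1}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:coat}
If $v$ is a layer for $(\lambda,\nu)$, then for every $t>0$
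\[
\Gamma(a,b,t\lambda,\nu)\le t\,\mathsf D(v)+(1+C_*)\big(1+4\mathsf A(v)\big).
\]
\end{lemma}

\begin{proof}
For large $T$, let $u_T(x):=tv(Tx)$ in $(1-1/T)Q_\nu$, and let $u_T:=u_{t\lambda,\nu}$ in the rest of $Q_\nu$. The jumps of $u_T$ outside the open inner cube are bounded and have area $O(1/T)$. By \eqref{GG}, as $T\to\infty$,
\begin{equation}\label{uT}
\begin{gathered}
\cH^{N-1}(S(u_T))\le\mathsf A(v)+o(1),\\
\int_{S(u_T)}\psi([u_T],\nu(u_T))\de\cH^{N-1}\le t\,\Phi(\lambda\otimes\nu)+t\,\mathsf D(v)+o(1).
\end{gathered}
\end{equation}

Fix $T$. Up to a null set, $S(u_T)$ consists of finitely many relatively open faces of an arrangement of hyperplanes. In each face choose a compact convex polyhedron $F$, so that the total area left out is at most $\eps'$. Let $\nu_F$ be the normal and $\zeta_F$ the jump on $F$. For small $\eps$, the prisms $F+(-\eps,\eps)\nu_F$ have disjoint closures contained in $Q_\nu$, and each meets $S(u_T)$ only in $F$.

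Take an optimal splitting $\zeta_F=\sum\zeta_{ij}$ in \eqref{psi}, and cut the prism into five sheets parallel to $F$. In the direction of $\nu_F$, let $\chi$ take the values $0,0,1,1,0$ on these sheets. Let $u$ equal $u_T^-$ on the first sheet and then jump by $\zeta_{00},\zeta_{10},\zeta_{11},\zeta_{01}$, so that it equals $u_T^+$ on the last one. Outside the prisms set $(\chi,u):=(\chi_{a,b,\nu},u_T)$. This pair is admissible. The lateral boundaries of the prisms have area $O(\eps)$, and hence
\begin{gather*}
|D\chi|(Q_\nu)\le1+4\cH^{N-1}(S(u_T))+O(\eps),\\
\int_{S(u)}\psi_{\chi^+\chi^-}([u],\nu(u))\de\cH^{N-1}\le\int_{S(u_T)}\psi([u_T],\nu(u_T))\de\cH^{N-1}+O(\eps)+O(\eps').
\end{gather*}
We conclude by \eqref{compare} and \eqref{uT}, letting $\eps\to0$, then $\eps'\to0$, and then $T\to\infty$.
\end{proof}

The last lemma of this section concerns the region between two graphs which are almost invariant in complementary sets of directions. If this region is covered by few vertical lines and few lines of a fixed oblique direction, then its vertical projection is small. No lower bound on the thickness of the region is assumed.

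\begin{lemma}\label{lem:gap}
Let $n\ge2$, $R\ge1$, and $\omega>0$. There is $\eta=\eta(n,R,\omega)>0$ with the following property. Let $e\in\R^n$ with $|e|_\infty\le1$, and let $\{1,\dots,n\}$ be the disjoint union of $I$ and $J$. Let $A,B\in BV(\R^n)$ vanish outside $K_R(0)$, and let $Z,Z'\subset\R^n$ be measurable. Assume that
\begin{gather}
|DA|(\R^n)+|DB|(\R^n)\le R,\label{gap1}\\
\sum_{j\in I}|D_jA|(\R^n)+\sum_{j\in J}|D_jB|(\R^n)+|Z|+|Z'|\le\eta,\label{gap2}
\end{gather}
and that, for a.e.\ $(y,z)\in\R^n\times\R$,
\begin{equation}\label{gap3}
B(y)<z<A(y)\quad\Longrightarrow\quad y\in Z\ \text{ or }\ y-ze\in Z'.
\end{equation}
Then $|\{A>B\}|<\omega$.
\end{lemma}

\begin{proof}
Set $W:=\{A>B\}$ and $h:=(A-B)_+$, and suppose that $|W|\ge\omega$. We reach a contradiction for small $\eta$. All the other constants depend only on $n$, $R$, and $\omega$.

\smallskip
\emph{Step 1: good points.} Let $\mu$ be the sum of the measures $|D_jA|$ for $j\in I$, of the measures $|D_jB|$ for $j\in J$, and of the Lebesgue measure restricted to $Z$. Let $W_0$ be the set of Lebesgue points $y\in W$ of $h$ such that the cubes $K=K_r(y)$ satisfy
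\begin{gather}
(|DA|+|DB|)(K)\le\Lambda|K|\quad\text{and}\quad\mu(K)\le\Lambda\eta|K|\qquad\text{for all }r>0,\label{good1}\\
|W\cap K|\ge|K|/\Lambda\qquad\text{for all }r\le4R.\label{good2}
\end{gather}
By \eqref{maximal} and \eqref{density}, we can fix $\Lambda\ge1$ so that $|W_0|\ge\omega/2$.

\smallskip
\emph{Step 2: a thin gap is almost horizontal.} Let $\tau:=1/64$. Fix $\kappa\in(0,1)$ with
\[
2\sqrt{2\kappa/\tau}+\kappa/\tau\le4^{-n-1}/\Lambda,
\]
and assume that $2\Lambda\eta\le\kappa$. We call $K=K_r(y)$ \emph{thin} if $y\in W_0$ and $\langle h\rangle_K\le\kappa r$. We claim that each thin cube has a height $z_K\in\R$ such that
\begin{equation}\label{flat}
\big|\{x\in W\cap K:|A(x)-z_K|>2\tau r\}\big|\le4^{-n-1}|K|/\Lambda .
\end{equation}

Let $\bar A$ be the average of $A$ over $K$ in the variables of $I$, and let $\bar B$ be the average of $B$ in the variables of $J$. By \eqref{partialP} and \eqref{good1},
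\begin{equation}\label{bars}
\langle|A-\bar A|+|B-\bar B|\rangle_K\le2\Lambda\eta r\le\kappa r .
\end{equation}
Let $p(z)$ and $q(z)$ be the proportions of $K$ on which $\bar A>z$ and $\bar B<z$, respectively. Since $\bar A$ and $\bar B$ depend on disjoint sets of variables,
\[
\int_\R p(z)q(z)\de z=\langle(\bar A-\bar B)_+\rangle_K\le2\kappa r .
\]
The function $p$ decreases from $1$ to $0$, and $q$ increases from $0$ to $1$. So there is $z_K$ such that $p\le q$ on $(z_K,\infty)$ and $q\le p$ on $(-\infty,z_K)$. Restricting the integral to the intervals of length $\tau r$ on either side of $z_K$, we obtain
\[
p(z_K+\tau r)^2\le2\kappa/\tau,\qquad q(z_K-\tau r)^2\le2\kappa/\tau .
\]
By \eqref{bars} and Chebyshev's inequality, both $A\le z_K+2\tau r$ and $B\ge z_K-2\tau r$ hold outside a proportion $2\sqrt{2\kappa/\tau}+\kappa/\tau$ of $K$. Since $B<A$ on $W$, this proves \eqref{flat}.

Let now $K\subset K'$ be thin cubes with radii $r\le4R$ and $r'\le4r$. Their two exceptional sets in \eqref{flat} have total measure less than $|K|/\Lambda$. By \eqref{good2}, some point of $W\cap K$ lies in neither, and therefore
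\begin{equation}\label{chain}
|z_K-z_{K'}|\le4\tau r'.
\end{equation}

\smallskip
\emph{Step 3: the stopping scale.} For $y\in W_0$, the continuous function $r\mapsto\langle h\rangle_{K_r(y)}/r$ tends to $\infty$ as $r\to0$ and to $0$ as $r\to\infty$. Let $\rho=\rho(y)$ be the largest radius at which it equals $\kappa$. Then $K_r(y)$ is thin for all $r\ge\rho$. The radii $\rho(y)$ are bounded because $h\in L^1$. Put $K:=K_\rho(y)$, and define
\[
m(y):=\langle A\rangle_K,\qquad\hat y:=y-m(y)e .
\]
We claim that, for suitable constants $L$ and $c_1>0$,
\begin{equation}\label{shadow}
|Z'\cap K_{(L+2)\rho}(\hat y)|\ge c_1\rho^n .
\end{equation}

Since $|Dh|\le|DA|+|DB|$, inequalities \eqref{SP} and \eqref{good1} give
\begin{equation}\label{osc}
\langle h^{n/(n-1)}\rangle_K^{(n-1)/n}\le C\rho,\qquad\langle|A-m(y)|\rangle_K\le C\rho .
\end{equation}
As $\langle h\rangle_K=\kappa\rho$, H\"older's inequality shows that $h>\kappa\rho/2$ on a proportion of $K$ which is at least $c_0:=(\kappa/2C)^n$. Choose $L$ so that $|A-m(y)|>L\rho$ on a proportion at most $c_0/4$, and assume that $\Lambda\eta\le c_0/4$. Then
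\[
G:=\{x\in K\setminus Z:\ h(x)>\kappa\rho/2,\ |A(x)-m(y)|\le L\rho\}
\]
has measure at least $c_0|K|/2$. Hence the set
\[
\{(x,z):x\in G,\ A(x)-\kappa\rho/2<z<A(x)\}
\]
has volume at least $c_0\kappa\rho|K|/4$. By \eqref{gap3}, the volume-preserving map $(x,z)\mapsto(x-ze,z)$ sends almost all of this set into
\[
\big(Z'\cap K_{(L+2)\rho}(\hat y)\big)\times\{z:|z-m(y)|\le(L+1)\rho\}.
\]
This proves \eqref{shadow}.

\smallskip
\emph{Step 4: distant cubes have disjoint oblique projections.} Let $y,y'\in W_0$ have stopping radii $\rho,\rho'$, and suppose that $D:=|y-y'|_\infty\ge\rho+\rho'$. Note that $D<2R$. Starting from $K_{\rho'}(y')$, double the radius until it lies in $(D/2,D]$, and then pass to $K_{2D}(y)$. All these cubes are thin, and \eqref{chain} applies to consecutive ones. Summing, we find
\[
|z_{K_{\rho'}(y')}-z_{K_{2D}(y)}|\le4\tau(2D+2D)=D/4 .
\]
The same bound holds for $K_\rho(y)$ in place of $K_{\rho'}(y')$.

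By \eqref{good2} and \eqref{flat}, we have $|A-z_{K_\rho(y)}|\le2\tau\rho$ on a proportion at least $1/(2\Lambda)$ of $K_\rho(y)$. With \eqref{osc}, this gives $|m(y)-z_{K_\rho(y)}|\le C_1\rho$, and similarly for $y'$. Thus $|m(y)-m(y')|\le D/2+C_1(\rho+\rho')$, and so
\[
|\hat y-\hat y'|_\infty\ge D/2-C_1(\rho+\rho').
\]
Put $L':=2(C_1+L+2)$. If $D\ge L'(\rho+\rho')$, it follows that the cubes in \eqref{shadow} associated with $y$ and $y'$ are disjoint.

Finally, by Vitali's lemma there are points $y_l\in W_0$, with stopping radii $\rho_l$, such that the cubes $K_{L'\rho_l}(y_l)$ are disjoint and their fivefold enlargements cover $W_0$. Adding up \eqref{shadow}, we obtain
\[
\frac\omega2\le(10L')^n\sum_l\rho_l^n\le\frac{(10L')^n}{c_1}\,|Z'|\le\frac{(10L')^n}{c_1}\,\eta,
\]
which is false for small $\eta$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

We first prove the rigidity estimate for the bicrystal. We then construct two kinds of layers, and finally we deduce the three theorems.

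\subsection{Lower bound}

Let $d,N\ge3$ and $Q:=Q_{\nu_*}$. We measure how far the jumps of $u$ are from the locally available slip systems by
\[
\cE(\chi,u):=\int_{S(u)}\dist\big([u]\otimes\nu(u),\,\cC^{\chi^+}\cup\cC^{\chi^-}\big)\de\cH^{N-1}.
\]

\begin{proposition}\label{prop:rigid}
There is $\eps_0>0$ such that every $(\chi,u)\in\cA(a,b,\lambda_*,\nu_*)$ satisfies
\[
\big(1+|D\chi|(Q)\big)\,\cE(\chi,u)\ge\eps_0 .
\]
\end{proposition}

\begin{proof}
Write $P:=|D\chi|(Q)$ and $\cE:=\cE(\chi,u)$. Suppose that $(1+P)\cE<\eps_0$, where $\eps_0\in(0,1)$ will be chosen at the end, and put
\begin{equation}\label{delta}
\delta:=\frac{\sqrt{\eps_0}}{1+P},\qquad\text{so that}\quad\cE\le\frac{\cE}{\delta}\le\sqrt{\eps_0}.
\end{equation}
The constants $C$ below depend only on $d$ and $N$.

\smallskip
\emph{Step 1: the linear constraints.} Extend $u$ by $u_{\lambda_*,\nu_*}$ outside $Q$. The boundary condition gives $|Du|(\partial Q)=0$. Set
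\[
f_1:=-u\cdot\xi_1/\sqrt2,\qquad f_j:=u\cdot\xi_j/\sqrt2\quad(j=2,3,4),
\]
so that $f_1-f_2=f_3+f_4$. With $n:=N-1$, we use the linear coordinates $(y,z)\in\R^n\times\R$ defined by
\[
x=y_1\xi_1+y_2\xi_2+z\,\xi_3+\sum_{j=3}^ny_je_{j+1},
\]
where $e_1,\dots,e_N$ is the canonical basis. In these coordinates $-\xi_4$ is the vector $(e,1)$, with $e:=(1,1,0,\dots,0)\in\R^n$. Outside $Q$ we have $f_1=f_2=\one_{\{z>0\}}$ and $f_3=f_4=0$.

Every $M\in\cC^0\cup\cC^1$ satisfies
\[
\xi_j\cdot M\xi_j=0\ \ (1\le j\le4),\qquad Me_j=0\ \ (j\ge4),\qquad\xi_1\cdot M\xi_3\le0\le\xi_2\cdot M\xi_3 .
\]
Indeed, the equalities hold for every $S_{jk}$. Among the five generators, the only nonzero terms in the inequalities are $\xi_1\cdot S_{14}\xi_3=-2$ and $\xi_2\cdot S_{24}\xi_3=2$. Since $\nabla u=0$, it follows that
\begin{gather}
\Big(|D_{y_1}f_1|+\sum_{j=2}^n|D_{y_j}f_2|+|D_zf_3|+|D_{(e,1)}f_4|\Big)(\R^N)\le C\cE,\label{invariance}\\
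(D_zf_1)^-(\R^N)+(D_zf_2)^-(\R^N)\le C\cE,\label{monotone}
\end{gather}
where $(\cdot)^-$ is the negative part of a measure. Furthermore $M^T\xi_2=0$ on $\cC^0$ and $M^T\xi_1=0$ on $\cC^1$, whence
\begin{multline}\label{phases}
|Df_2|(Q\cap\{\chi=0\})+|Df_1|(Q\cap\{\chi=1\})\\
+\int_{Q\cap S(\chi)}\min\{|[f_1]|,|[f_2]|\}\de\cH^{N-1}\le C\cE .
\end{multline}
Finally, \eqref{coercive} and \eqref{GG} give $|Du|(Q)\le5+C\cE\le C$.

\smallskip
\emph{Step 2: level surfaces.} For $i\in\{1,2\}$ and $s\in(0,1)$, define
\[
A^i_s(y):=\int_\R\big(\one_{\{z>0\}}-\one_{\{f_i>s\}}(y,z)\big)\de z .
\]
These functions vanish outside a fixed cube $K_{R_0}(0)$, with $R_0\ge1$. They satisfy $|D_jA_s^i|(\R^n)\le|D_{y_j}\one_{\{f_i>s\}}|(\R^N)$. By \eqref{coarea} and Step 1,
\begin{equation}\label{heights}
\int_0^1|DA^i_s|(\R^n)\de s\le C,\qquad\int_0^1\Big(|D_1A^1_s|+\sum_{j=2}^n|D_jA^2_s|\Big)(\R^n)\de s\le C\cE .
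\end{equation}

Let $Z^i_s$ be the set of $y$ for which $\{z:f_i(y,z)>s\}$ is not a half-line up to a null set. For $y\notin Z_s^i$, this half-line is $(A_s^i(y),\infty)$. Consider a function $f$ of one variable which equals $0$ near $-\infty$ and $1$ near $+\infty$. Its total variation is $1+2(Df)^-(\R)$. For $s\in(0,1)$, the set $\{f>s\}$ has perimeter at least $1$, and at least $3$ if it is not a half-line. The coarea formula and \eqref{monotone} therefore give
\begin{equation}\label{halflines}
\int_0^1|Z^i_s|\de s\le C\cE .
\end{equation}
For $i\in\{1,2\}$ put $i':=3-i$. We shall estimate from both sides the quantity
\[
\mathcal I:=\sum_{i=1}^2\int_0^{1-\delta}\big|\{A^i_s>A^{i'}_{s+\delta}\}\big|\de s .
\]

\smallskip
\emph{Step 3: a small perimeter forces gaps.} Let $Y:=\{y:(y,0)\in Q\}$, whose measure is a fixed positive number. For $y\in Y$, let $k(y)$ be the number of jumps of $\chi(y,\cdot)$ inside $Q$. By slicing, $\int_Yk\le CP$.

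For a.e.\ $y\in Y$ we form a list of pairs $(p_l,q_l)$, $0\le l\le2k+1$. It begins with $(0,0)$, continues with the left and right limits of $(f_1,f_2)(y,\cdot)$ at the successive jumps of $\chi(y,\cdot)$, and ends with $(1,1)$. Consecutive pairs are separated either by an interval on which $\chi$ is constant or by a point of $S(\chi)$. Hence \eqref{phases} and slicing show that
\[
\epsilon(y):=\sum_{l=1}^{2k+1}\min\{|p_l-p_{l-1}|,|q_l-q_{l-1}|\}\qquad\text{satisfies}\qquad\int_Y\epsilon\le C\cE .
\]

Let $I_l$ be the closed interval with endpoints $p_l$ and $q_l$. Then $I_0=\{0\}$, $I_{2k+1}=\{1\}$, and $\sum_l\dist(I_{l-1},I_l)\le\epsilon(y)$. So these intervals cover $(0,1)$ except for a set of measure at most $\epsilon(y)$. Consequently, the set of $s\in(0,1-\delta)$ such that $[s,s+\delta]$ lies in the interior of some $I_l$ has measure at least
\[
1-\epsilon(y)-(2k(y)+1)\delta .
\]
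For each such $s$ there are an index $i$ and an open interval of values of $z$ on which $f_i(y,z)<s$ and $f_{i'}(y,z)>s+\delta$. Then either $y\in Z^i_s\cup Z^{i'}_{s+\delta}$ or $A^i_s(y)>A^{i'}_{s+\delta}(y)$. Integrating over $Y$, and using \eqref{halflines} and \eqref{delta}, we get
\begin{equation}\label{Ilower}
\mathcal I\ge|Y|-C\cE-C(1+P)\delta\ge|Y|-C\sqrt{\eps_0}.
\end{equation}

\smallskip
\emph{Step 4: the slip geometry excludes gaps.} Let $Z_3$ be the set of $y$ for which $z\mapsto f_3(y,z)$ has total variation at least $\delta/2$. Let $Z_4$ be the set of $y$ for which the same holds for $z\mapsto f_4(y+ze,z)$. By \eqref{invariance} and \eqref{delta},
\begin{equation}\label{Z34}
|Z_3|+|Z_4|\le C\cE/\delta\le C\sqrt{\eps_0}.
\end{equation}
The functions $f_3$ and $f_4$ have compact support. Thus $|f_1-f_2|=|f_3+f_4|<\delta$ at a.e.\ $(y,z)$ with $y\notin Z_3$ and $y-ze\notin Z_4$.

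Given $i$ and $s\in(0,1-\delta)$, take
\[
A:=A^i_s,\qquad B:=A^{i'}_{s+\delta},\qquad Z:=Z_3\cup Z^i_s\cup Z^{i'}_{s+\delta},\qquad Z':=Z_4 .
\]
At a.e.\ $(y,z)$ with $y\notin Z$ and $B(y)<z<A(y)$ we have $f_i\le s$ and $f_{i'}>s+\delta$, which forces $y-ze\in Z'$. This is \eqref{gap3}. We take $I=\{1\}$ if $i=1$, and $J=\{1\}$ if $i=2$.

Let $R\ge R_0$, and let $\eta=\eta(n,R,|Y|/4)$ be given by Lemma \ref{lem:gap}. By \eqref{heights}, \eqref{halflines}, \eqref{Z34}, and Chebyshev's inequality, conditions \eqref{gap1} and \eqref{gap2} hold for all $s$ outside a set of measure at most $C/R+C\sqrt{\eps_0}/\eta$. For the exceptional values of $s$ we use $|\{A>B\}|\le(2R_0)^n$, and for the others we apply the lemma. This yields
\[
\mathcal I\le\frac{|Y|}2+\frac CR+\frac{C\sqrt{\eps_0}}\eta .
\]
Choosing first $R$ large and then $\eps_0$ small, we contradict \eqref{Ilower}.
\end{proof}

\subsection{Upper bound}

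\subsubsection{Graded layers}
We superpose staircase functions, as is customary in this theory \cite{CF,S}. Here the steps fade out smoothly towards the faces of the slab, and the resulting error is moved onto the cracks which are already present. In this way it is charged only at the order of contact between $\psi$ and its supporting plane.

\begin{proposition}\label{prop:graded}
Let $|\lambda|=1$ and $\beta\ge1$. In the notation of Lemma \ref{lem:decomp}, suppose that
\begin{equation}\label{contact}
\Delta(\lambda_k+\zeta,\nu_k)\le C_0|\zeta|^\beta\qquad\text{for all }\zeta\in\R^d,\ k=1,\dots,m .
\end{equation}
Then for every $\ell\in(0,1]$ there is a layer $v$ for $(\lambda,\nu)$ with $\mathsf A(v)\le C/\ell$ and $\mathsf D(v)\le C\ell^\beta$. Consequently,
\[
\Gamma(a,b,t\lambda,\nu)\le C\big(1+t^{1/(1+\beta)}\big)\qquad\text{for all }t>0 .
\]
The constant $C$ depends only on $\beta$, $C_0$, $d$, $N$, and the constants in $(A_1)$ and $(A_4)$.
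\end{proposition}

\begin{proof}
Let $\varphi\in C^2(\R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varphi'(z)$ proportional to $(z(1-z))^{\beta+1}$ on $(0,1)$. With $\rho(z):=\dist(z,\R\setminus(0,1))$, we have $\varphi'\ge c\rho^{\beta+1}$ and $|\varphi''|\le C\rho^\beta$. Write $z:=x\cdot\nu$, and define
\[
r_k(x):=\ell\lfloor\nu_k\cdot x/\ell\rfloor-\nu_k\cdot x,\qquad w(x):=\varphi(z)\lambda+\varphi'(z)\sum_kr_k(x)\lambda_k .
\]
The hyperplanes $\{\nu_k\cdot x\in\ell\mathbb Z\}$ divide $\R^N$ into convex cells. Across a hyperplane of the $k$-th family, $w$ jumps by $\ell\varphi'(z)\lambda_k$. Inside the cells the terms containing $\varphi'$ cancel by \eqref{decomp}, so that
\[
\nabla w=\varphi''(z)\sum_kr_k\,\lambda_k\otimes\nu,\qquad|r_k|\le\ell .
\]
Since $\nu=\sum_k(\lambda\cdot\lambda_k)\nu_k$, the variable $z$ oscillates by at most $C\ell$ on each cell.

On each cell, let $v$ be the value of $w$ at some point of that cell. Integrating along segments gives
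\[
|v-w|\le C\ell^2(\rho(z)+\ell)^\beta,
\]
and $v=w=u_{\lambda,\nu}$ for $z\notin[-C\ell,1+C\ell]$. Thus $v$ is a layer. Its jumps lie on $m$ families of hyperplanes with spacing $\ell$, inside a slab of bounded width. Hence $\mathsf A(v)\le C/\ell$.

On the $k$-th family we have $[v]=\ell\varphi'(z)\lambda_k+\zeta$, with $|\zeta|\le C\ell^2(\rho+\ell)^\beta$. Where $\rho<\ell$, \eqref{defect} gives $\Delta([v],\nu_k)\le C\ell^{2+\beta}$. Where $\rho\ge\ell$, homogeneity and \eqref{contact} give
\[
\Delta([v],\nu_k)\le C_0(\ell\varphi')^{1-\beta}|\zeta|^\beta\le C(\ell\rho^{\beta+1})^{1-\beta}(\ell^2\rho^\beta)^\beta=C\ell^{1+\beta}\rho .
\]
Therefore $\mathsf D(v)\le C\ell^{1+\beta}\mathsf A(v)\le C\ell^\beta$. The bound on $\Gamma$ follows from Lemma \ref{lem:coat} with $\ell:=\min\{1,t^{-1/(1+\beta)}\}$.
\end{proof}

\subsubsection{Planar networks}
In the plane the error can be removed altogether. We use the classical identity which expresses the derivative of a B-spline as a finite difference of a B-spline of lower order (see, e.g., \cite{BHR}). The rotation of a vector $\xi$ by $\pi/2$ is denoted by $\xi^\perp$.

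\begin{proposition}\label{prop:network}
Let $N=2$, $m\ge2$, and $\sum_{k=1}^m\lambda_k\otimes\nu_k=\lambda'\otimes\nu$. Suppose that $\nu,\nu_1,\dots,\nu_m$ are pairwise non-parallel and that $\nu_1,\dots,\nu_m$ are commensurable. Then there is a layer $v$ for $(\lambda',\nu)$ with $\mathsf A(v)<\infty$ such that, $\cH^1$-a.e.\ on $S(v)$, the matrix $[v]\otimes\nu(v)$ is a positive multiple of one of the $\lambda_k\otimes\nu_k$.
\end{proposition}

\begin{proof}
Let $\mathbb L$ be a lattice containing nonzero vectors $w_k\perp\nu_k$, oriented so that $h_k:=w_k\cdot\nu>0$. Let $\Pi$ be a fundamental parallelogram of $\mathbb L$. Put $U_k:=h_k^{-1}\one_{(0,h_k)}$. Let $V$ be the convolution of all the $U_j$, and let $V_k$ be the convolution of those with $j\ne k$. These are bounded probability densities with compact support. Since $V=V_k*U_k$,
\begin{equation}\label{spline}
V_k(z)-V_k(z-h_k)=h_kV'(z)\qquad\text{for a.e. }z .
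\end{equation}
Define the positive measures
\[
\mu_k:=\sum_{p\in\mathbb L}\frac{m_k(p)}{|w_k|}\,\cH^1\res[p,p+w_k],\qquad m_k(p):=\int_{p+\Pi}V_k(x\cdot\nu)\de x .
\]
They are supported in a strip $\{|x\cdot\nu|\le H\}$. Since the sets $p+\Pi$ tile the plane, $\mu_k(TQ_\nu)=T+O(1)$. By \eqref{spline}, in the sense of distributions,
\[
w_k\cdot\nabla\mu_k=\sum_{p\in\mathbb L}\big(m_k(p)-m_k(p-w_k)\big)\delta_p=h_k\varrho,
\]
where the measure
\[
\varrho:=\sum_{p\in\mathbb L}\Big(\int_{p+\Pi}V'(x\cdot\nu)\de x\Big)\delta_p
\]
does not depend on $k$. As $\nu_k^\perp=(\nu_k^\perp\cdot\nu)\,w_k/h_k$, we obtain
\[
\sum_k\lambda_k\,(\nu_k^\perp\cdot\nabla\mu_k)=\sum_k(\nu_k^\perp\cdot\nu)\lambda_k\,\varrho=-\Big(\sum_k\lambda_k\otimes\nu_k\Big)\nu^\perp\,\varrho=0 .
\]
Thus $\sum_k\lambda_k\otimes\nu_k\,\mu_k$ is curl-free. It equals $Dv$ for some $v\in BV_{\rm loc}(\R^2;\R^d)$ which vanishes below the strip.

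The map $v$ is locally constant off the segments $[p,p+w_k]$. These lie on a locally finite family of lines, and the jumps across them have the required form. Almost every point of the strip can be reached from below by crossing a bounded number of segments, so $v$ is bounded. The strip contains $O(T)$ lattice points over a length $T$, so $\mathsf A(v)<\infty$. Finally, let $v_\infty$ be the value of $v$ above the strip. The Gauss--Green formula gives
\[
T\,v_\infty\otimes\nu+O(1)=Dv(TQ_\nu)=T\,\lambda'\otimes\nu+O(1),
\]
and hence $v_\infty=\lambda'$.
\end{proof}

\begin{remark}\label{rem:dehn}
The network need not be periodic, because the direction of the strip need not be a lattice direction. An argument in the manner of Dehn \cite{D} shows that this is unavoidable. Let $\nu=e_2$ and $m=3$, and write $\lambda_k\otimes\nu_k=b_k\otimes(1,-s_k)$. Suppose that the $b_k$ span a plane, so that $b_1+b_2+b_3=0$ is their only linear relation. Suppose also that a layer with these jumps has a period $Le_1$.

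An edge $\mathsf e$ of the $k$-th family is a translate of $[0,h_{\mathsf e}(s_k,1)]$, and the jump across it from left to right is $m_{\mathsf e}b_k$, with $h_{\mathsf e},m_{\mathsf e}>0$. The jumps balance at each vertex, so the three weighted families have the same boundary on the cylinder $(\R/L\mathbb Z)\times\R$. Sum over the edges of the $k$-th family on this cylinder, in $\R\otimes_{\mathbb Q}\R$. Then $X:=\sum m_{\mathsf e}\otimes h_{\mathsf e}$ does not depend on $k$, and neither does $\sum m_{\mathsf e}\otimes s_kh_{\mathsf e}$ modulo $\R\otimes L$. Thus $X\in\R\otimes\frac L{s_k-s_1}$ for $k=2,3$. Since $\sum m_{\mathsf e}h_{\mathsf e}>0$, we have $X\ne0$. It follows that $(s_3-s_1)/(s_2-s_1)$ must be rational.
\end{remark}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The lower bound follows from \eqref{Jensen}. For $\lambda=0$ we have $\Gamma\le1$, so it suffices to consider $t\lambda$ with $|\lambda|=1$. By \eqref{defect}, condition \eqref{contact} holds with $\beta=1$ and with $C_0$ independent of $\lambda$ and $\nu$. Proposition \ref{prop:graded} then gives the first upper bound.

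For $\beta>1$, \eqref{defect} shows that \eqref{contact} has to be checked only for small $\zeta$. Let $\lambda_k=\sum\zeta_{ij}$ be an optimal splitting in \eqref{psi}. Each of the functions
\[
\Delta_{ij}(\zeta):=\psi_{ij}(\zeta,\nu_k)-\sigma:(\zeta\otimes\nu_k)
\]
is nonnegative and vanishes at $\zeta_{ij}$. Choose $i,j$ with $\zeta_{ij}\ne0$. Under the regularity assumption, the gradient of $\Delta_{ij}$ vanishes at this minimum point. Hence, for small $\zeta$,
\[
\Delta(\lambda_k+\zeta,\nu_k)\le\Delta_{ij}(\zeta_{ij}+\zeta)\le C|\zeta|^{1+\alpha}.
\]
Proposition \ref{prop:graded} with $\beta=1+\alpha$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We may assume that $\lambda\ne0$. Take a decomposition as in \eqref{decomp}. In the commensurable case we obtain it from the given one by merging parallel terms. By Lemma \ref{lem:coat}, it is enough to find a layer for $(\lambda,\nu)$ with finite area whose jumps are positive multiples of the $\lambda_k\otimes\nu_k$, because its defect is then zero.

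Layers for $(\lambda',\nu)$ and $(\lambda'',\nu)$ can be translated into disjoint strips and added, which gives a layer for $(\lambda'+\lambda'',\nu)$. A term with $\nu_k=\pm\nu$ is realized by a flat crack, so we may set it aside. The remaining terms still add up to a matrix of the form $\lambda'\otimes\nu$. If there are any, there are at least two. In the commensurable case, Proposition \ref{prop:network} applies to them.

Let now $d\le2$. The vectors $b_k:=(\nu_k\cdot\nu^\perp)\lambda_k$ associated with the remaining terms are nonzero and add up to zero. So $(1,\dots,1)$ belongs to the pointed polyhedral cone $\{s\ge0:\sum_ks_kb_k=0\}$, and it is a finite sum of vectors $s^{(l)}$ lying on extreme rays. Each $s^{(l)}$ has at least two and at most $d+1\le3$ nonzero entries. Moreover $\sum_ks_k^{(l)}\lambda_k\otimes\nu_k$ annihilates $\nu^\perp$, and so it has the form $\lambda^{(l)}\otimes\nu$.

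Any two or three pairwise non-parallel normals are commensurable. For three, choose nonzero $w_k\perp\nu_k$ with $w_1+w_2+w_3=0$, and take the lattice generated by $w_1$ and $w_2$. We can therefore apply Proposition \ref{prop:network} for each $l$ and stack the resulting layers. This proves that $\mathcal G<\infty$.

Suppose finally that the differences $g_2-\psi_{ij}$ do not depend on the jump. For each $(\chi,u)\in\cA(a,b,\lambda,\nu)$, the function $t\mapsto E(\chi,tu)-t\Phi(\lambda\otimes\nu)$ is then affine on $(0,\infty)$. Its slope is nonnegative by \eqref{Jensen}. Hence $t\mapsto\Gamma(a,b,t\lambda,\nu)$, which is the infimum of these functions, is nondecreasing and tends to $\mathcal G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
We have $\psi_{ij}(\zeta,\nu')\ge\sigma_*:(\zeta\otimes\nu')$ for all $i,j$, and hence $\Phi(M)\ge\sigma_*:M$. Each of the five systems on the right of \eqref{five} belongs to some $\cC^i$, and for that $i$ we have $\Psi^i(S_{jk})=1$. Therefore $\Phi(\lambda_*\otimes\nu_*)=5$, the matrix $\sigma_*$ is a subgradient of $\Phi$ at this point, and \eqref{five} is a decomposition as in \eqref{decomp}. For $M$ close to such an $S_{jk}\in\cC^i$,
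\[
\Psi^i(M)-\sigma_*:M\le C\dist(M,\cC^i)^\beta\le C|M-S_{jk}|^\beta .
\]
So \eqref{contact} holds. Since $\theta=1/(1+\beta)$, Proposition \ref{prop:graded} gives the upper bound for $\gamma$.

Every competitor has the form $(\chi,tu)$ with $(\chi,u)\in\cA(a,b,\lambda_*,\nu_*)$. Put $P:=|D\chi|(Q)$. On $S(u)$ write
\[
M:=[u]\otimes\nu(u),\qquad r:=\dist(M,\cC^{\chi^+}\cup\cC^{\chi^-}),\qquad\Psi:=\big((\sigma_*:M)_+^\beta+r^\beta\big)^{1/\beta}.
\]
By \eqref{GG},
\[
X:=\int_{S(u)}(\Psi-\sigma_*:M)\de\cH^{N-1}=\int_{S(u)}\Psi\de\cH^{N-1}-5\ge0 .
\]
The hypothesis on $g_2$ and \eqref{compare} give $E(\chi,tu)\ge5t+tX+P$. By convexity,
\[
r^\beta=\Psi^\beta-(\sigma_*:M)_+^\beta\le\beta\,\Psi^{\beta-1}(\Psi-\sigma_*:M),
\]
and H\"older's inequality yields $\cE(\chi,u)^\beta\le\beta X(5+X)^{\beta-1}$. If $X\le1$, Proposition \ref{prop:rigid} now gives $X\ge c(1+P)^{-\beta}$. The same inequality is trivial if $X>1$. Thus
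\begin{equation}\label{final}
E(\chi,tu)-5t\ge P+\frac{c\,t}{(1+P)^\beta}.
\end{equation}
For $t\ge1$, the right-hand side is at least $c\,t^{1/(1+\beta)}=c\,t^\theta$, whatever the value of $P\ge0$. This is the lower bound for $\gamma$.

If $E(\chi,tu)\le\gamma(a,b,t\lambda_*,\nu_*)+t^\theta$, then both terms on the right of \eqref{final} are at most $Ct^\theta$. The first gives $1+P\le Ct^\theta$. The second gives $1+P\ge c\,t^{(1-\theta)/\beta}=c\,t^\theta$.
\end{proof}

\end{document}
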